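\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newenvironment{prf}{\par\noindent\textbf{Proof.~}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Goal}{\mathbb G}
\newcommand{\Trap}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\Lel}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathop{}\!\mathrm d}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Optimal Decay Probability\\ in Stochastic Converse Lyapunov Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A converse theorem of Osinenko and Yaremenko asserts that a Markov chain which is stabilized with high probability, with a tractable certificate, has a Lyapunov function that decreases in one step with almost the same probability.
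We show that this fails and determine which probability can be guaranteed.
For linear systems with i.i.d.\ log-concave matrices and top Lyapunov exponent at most $-\delta$, the worst case over all dimensions has exact order $\delta\sqrt{\log(1/\delta)}$ as $\delta\to0$.
This order is attained by commuting normal matrices driven by a single Gaussian noise.
Among systems with commuting normal log-concave $n\times n$ matrices and a negative exponent, the worst case is $e^{-\Theta(n)}$.
For general chains that obey a given $\KL$ bound with probability $1-\eta$, the worst case is exactly $1-\eta^{1/N}$, where $N$ is the number of steps the bound needs to fall below every initial distance.
\end{abstract}

\section*{Notation}

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|p{0.72\linewidth}|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$\Goal$, $d(s)$ & Closed nonempty goal set, and the distance from $s$ to it\\ \hline
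$\PP_s$ & Law of the chain started at $s$\\ \hline
$\Kinf$ & Increasing homeomorphisms of $[0,\infty)$\\ \hline
$\KL$ & Continuous functions $\beta(v,t)$ that vanish at $v=0$, increase strictly in $v$ and decrease to zero in $t$\\ \hline
$|\cdot|$ & Euclidean norm of a vector, or Lebesgue measure of a subset of $\R$\\ \hline
$u^+$, $u^-$ & $\max(u,0)$ and $\max(-u,0)$\\ \hline
$W$, $\varphi$ & A standard real Gaussian variable and its density\\ \hline
$c$, $C$ & Positive absolute constants, which may change from line to line\\ \hline
$p_*$ & Optimal decay probability, see Definition~\ref{dfn_lf}\\ \hline
\end{tabular}
\end{center}

\section{Introduction}

In deterministic converse Lyapunov theorems, such as that of \cite{JW}, the constructed function decreases at every step.
The stochastic converse theorems of \cite{ST,THS} give decrease in expectation, which leaves open how often the function actually goes down.
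The certificates for almost sure reachability in \cite{MSS} do include a function that decreases with positive probability, but no value is prescribed for that probability.

Osinenko and Yaremenko \cite{OY} proposed a quantitative statement.
They consider chains which, with probability at least $1-\eta$, obey a random $\KL$ bound from a finitely parametrized (``tractable'') family, such as the exponentials.
Their Theorem~1 asserts that, for every $\eta'>0$, some Lyapunov function then decreases in one step with probability at least $1-\eta-\eta'$, outside a possibly enlarged goal set.
An elementary chain shows that this cannot hold for any bounded enlargement (Example~\ref{exm_density}).
The question of the correct probability remains.
One might hope, in particular, for an absolute constant when the dynamics is linear and the noise is Gaussian.
We know of no earlier answer, even in that case.

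The linear case leads to distribution inequalities for polynomials under log-concave measures \cite{CW,NSV}.
The closest known estimate is the bound of Nazarov, Sodin and Volberg \cite[\S3]{NSV} on averages of $\log|P|$ over subsets.
It corresponds to a decay probability of order $\delta/\log(1/\delta)$, where $\delta$ is the stability margin.
We improve this by a factor $\log^{3/2}(1/\delta)$ and show that nothing more can be gained.
Arutyunyan and Kosov \cite{AK} bound from below the probability that a polynomial of fixed degree lies on a given side of its mean.
We need an analogue for sums of logarithms.

Several ideas are borrowed.
We use the localization theorem of \cite{FG}.
Subharmonicity and bounded mean oscillation are established tools for Lyapunov exponents, see \cite{GS}.
The measure behind our main example comes from Lorentz's incomplete polynomials, see \cite{SaT}.
Our traps are a version of the cohesive sets of \cite{Mo}, and iterated quantiles are known from risk theory \cite{CS}.

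The results are as follows.
\begin{itemize}
\item Let $0<\delta\le1/2$. Every linear system with i.i.d.\ log-concave matrices and top Lyapunov exponent at most $-\delta$ has a Lyapunov function that decreases with probability at least $c\,\delta\sqrt{\log(1/\delta)}$, in any dimension. For some system with one Gaussian noise, no Lyapunov function exceeds $C\delta\sqrt{\log(1/\delta)}$ (Theorem~\ref{thm_margin}).
\item In dimension $n$, one Gaussian noise can force the probability down to $e^{-(1-o(1))n}$ while the exponent stays negative. For commuting normal log-concave matrices with a negative exponent, $e^{-Cn}$ is always achievable (Theorem~\ref{thm_dim}).
\item For general chains that obey a fixed $\KL$ bound with probability $1-\eta$, the exact replacement for $1-\eta-\eta'$ is $1-\eta^{1/N}$, with $N$ read off from the bound (Theorem~\ref{thm_general}).
\end{itemize}

\section{Background and problem statement}

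Once a stationary policy is fixed, a controlled Markov chain becomes a time-homogeneous chain $(S_t)_{t\ge0}$ on a normed space, and we work with the latter.
Our examples can be viewed as having a single action, so no choice of policy avoids them.
Transition densities are not assumed.

\begin{dfn}\label{dfn_lf}
A Borel function $L$ is a \emph{Lyapunov function with decay probability $p$} if there are $\kappa_{\rm low},\kappa_{\rm up}\in\Kinf$ and a continuous $\nu:(0,\infty)\to(0,\infty)$ such that $\kappa_{\rm low}(d)\le L\le\kappa_{\rm up}(d)$ and
\[
\PP_s\big[L(S_1)-L(s)\le-\nu(d(s))\big]\ge p\qquad\text{for all }s\notin\Goal .
\]
The \emph{optimal decay probability} $p_*$ of the chain is the supremum of those $p\in[0,1]$ for which such a function exists.
\end{dfn}

These are the two properties in \cite[Theorem~1]{OY}.
We drop the Lipschitz requirement made there, which strengthens the upper bounds on $p_*$.

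Our main object is the linear system
\begin{equation}\label{eqn_lin}
S_{t+1}=A_{t+1}S_t\in\R^n,\qquad\Goal=\{0\},
\end{equation}
where the $A_t$ are independent copies of a \emph{log-concave} random matrix $A$.
This means that the law of $A$ has a log-concave density on some affine subspace, possibly a point.
It covers $A=F_0+\sum_iW^{(i)}F_i$ with independent Gaussian, uniform or exponential noises $W^{(i)}$.
All moments of such a matrix are finite.
The top Lyapunov exponent is
\[
\lambda:=\lim_{t\to\infty}\tfrac1t\,\E\log\|A_t\cdots A_1\|\in[-\infty,\infty),
\]
and it is also the almost sure limit of $\frac1t\log\|A_t\cdots A_1\|$ \cite{FK}.
If $0<\theta<-\lambda$, then $|S_t|\le\Xi\,|S_0|e^{-\theta t}$ for an almost surely finite $\Xi$ that does not depend on $S_0$.
So a system with $\lambda<0$ has, with probability one, a certificate in the tractable family of \cite[Example~1]{OY}.

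The \textbf{problem} is to find how small $p_*$ can be, given the stability margin, the dimension, or a convergence certificate.

\section{Results}

All upper bounds on $p_*$ will come from one obstruction.

\begin{dfn}
A nonempty Borel set $\Trap$ is a \emph{$q$-trap} if $\inf_\Trap d>0$ and $\PP_s[S_1\in\Trap]\ge1-q$ for all $s\in\Trap$.
\end{dfn}

\begin{prp}\label{prp_trap}
A chain with a $q$-trap has $p_*\le q$.
\end{prp}

\begin{prf}
Suppose $L$ has decay probability $p>q$.
From any state in $\Trap$, the decay event meets the event $S_1\in\Trap$.
Hence there are $s_0,s_1,\ldots\in\Trap$ with $L(s_{j+1})\le L(s_j)-\nu(d(s_j))$.
All $d(s_j)$ lie in the interval $[\inf_\Trap d,\kappa_{\rm low}^{-1}(L(s_0))]$, on which $\nu$ has a positive minimum.
Thus $L(s_j)\to-\infty$, a contradiction.
\end{prf}

\begin{exm}\label{exm_density}
Let $\Goal=[-1,1]\subset\R$ and $0<q<1$.
From a state in $\Goal$, move uniformly into $\Goal$.
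From a state at distance $v>0$, do the same with probability $q$, and otherwise move uniformly into $[1+v,1+2v]$.
Then $d(S_t)\le(2e)^\tau d(S_0)e^{-t}$ for a geometric variable $\tau$ that does not depend on $S_0$.
This chain has transition densities and meets the hypotheses of \cite[Theorem~1]{OY} for every $\eta>0$.
But every set $\{d\ge r\}$, $r>0$, is a $q$-trap.
So $p_*\le q$, also after any bounded enlargement of the goal.
\end{exm}

For linear systems we need some potential theory, for which \cite{Ra} is a general reference.

\begin{dfn}
The class $\Lel_m$ consists of the plurisubharmonic functions $u:\Cx^m\to[-\infty,\infty)$ such that $e^u$ is continuous and $u(z)-\log(1+|z|)$ is bounded above.
A \emph{needle} in $\R^m$ is a point mass, or a probability measure on a segment whose density is the exponential of an affine function.
\end{dfn}

The localization theorem of \cite{FG} states the following.
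Let $f,g$ be continuous on a compact convex set, and suppose some log-concave probability measure on that set has $\int f\ge0$.
Then the maximum of $\int g$ over all such measures is attained at a needle.
We use it in this form.

\begin{prp}\label{prp_loc}
Let $X$ be log-concave in $\R^m$, and let $u:\R^m\to\R$ be continuous with $u(X)$ integrable.
If $\PP[u(X)<0]<p$ and $\E u(X)<b$, then there are $\eps>0$ and a needle $\gamma$ with $\gamma(u+\eps<0)<p$ and $\int(u+\eps)\diff\gamma<b$.
\end{prp}

\begin{prf}
Choose $p'<p$ and $\eps>0$ with $\PP[u(X)<0]<p'$ and $\E u(X)<b-\eps$.
Both inequalities persist when $X$ is conditioned on a large closed ball.
Apply the localization theorem with $f=p'-\min(1,u^-/\eps)$ and $g=-u$.
\end{prf}

Let $I=[x_1,x_2]$, and let $g_I$ be the Green function of its complement with pole at infinity.
Since $\cosh g_I(z)=(|z-x_1|+|z-x_2|)/|I|$, we have $g_I(z)\le2\sqrt{\dist(z,I)/|I|}$.
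For $u\in\Lel_1$, the function $u-g_I$ is subharmonic off $I$ and bounded above.
The maximum principle therefore gives, for $z\notin I$,
\begin{equation}\label{eqn_green}
u(z)\le2\sqrt{\frac{\dist(z,I)}{|I|}}+\int_Iu^+(t)\,\omega_I(z,t)\diff t .
\end{equation}
Here $\omega_I$ is the density of harmonic measure.
Transporting the Poisson kernel by the Joukowski map gives
\[
\omega_I(z,t)=\frac{1}{\pi\sqrt{(t-x_1)(x_2-t)}}\operatorname{Re}\frac{\sqrt{(z-x_1)(z-x_2)}}{z-t},
\]
with the root asymptotic to $z$ at infinity.
If $\dist(z,I)\ge1$ and $|I|\ge2$, then the inequalities $|z-x_i|\le|z-t|+|t-x_i|$ yield
\begin{equation}\label{eqn_harm}
\omega_I(z,t)\le\frac1\pi\prod_{i=1}^2\Big(1+\frac1{|t-x_i|}\Big)^{1/2}\le C\big(1+|t-x_1|^{-1/2}+|t-x_2|^{-1/2}\big).
\end{equation}

The next estimate is of a standard kind. It turns an upper bound on $u$ into a bound on $u^-$.

\begin{prp}\label{prp_local}
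Let $u\in\Lel_1$, $x\in\R$ and $r>0$.
Suppose $u(x)\ge0$ and $u\le H$ on the disc $|z-x|<4r$. Then:
\begin{enumerate}
\item[i)] $\int_{x-r}^{x+r}|u|\diff t\le CHr$;
\item[ii)] if $J\subset[x-r,x+r]$ is an interval and $E:=J\cap\{u<0\}$ has $|E|\le|J|/4$, then $\int_Ju^-\diff t\le CH|E|$.
\end{enumerate}
\end{prp}

\begin{prf}
Rescale so that $x=0$ and $r=1/4$.
The Riesz decomposition in the unit disc reads
\[
H-u(z)=h(z)+\int\log\Big|\frac{1-\bar wz}{z-w}\Big|\diff\mu(w),
\]
with $h\ge0$ harmonic and $\mu\ge0$.
The left side is at most $H$ at $z=0$, so $\mu(|w|<1/2)\le H/\log2$.
The sum of $h$ and the integral over $|w|\ge1/2$ is nonnegative and harmonic for $|z|<1/2$.
By Harnack's inequality it is at most $3H$ for $|z|\le1/4$.
Therefore
\[
u(t)=\int_{|w|<1/2}\log|t-w|\diff\mu(w)+O(H),\qquad|t|\le1/4 .
\]
This gives i).
The functions $t\mapsto\log|t-w|$ have bounded mean oscillation uniformly in $w$.
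Hence $\int_D|u-u_D|\le CH|D|$ for every interval $D\subset[-1/4,1/4]$, where $u_D$ is the average of $u$ on $D$.

For ii), take the maximal dyadic subintervals $D$ of $J$ with $|E\cap D|>|D|/4$.
They cover $E$ up to a null set, and their total length is at most $4|E|$.
None of them is $J$, so maximality gives $|E\cap D|\le|D|/2$.
As $u\ge0$ on at least half of $D$, the oscillation bound forces $u_D\ge-CH$.
It follows that $\int_Du^-\le CH|D|$, and we sum over $D$.
\end{prf}

The following inequality is the source of the order $\delta\sqrt{\log(1/\delta)}$.

\begin{prp}\label{prp_key}
There are absolute constants $C_0>0$ and $p_0\in(0,1)$ with the following property.
If $X$ is log-concave in $\R^m$, $u\in\Lel_m$ and $\PP[u(X)<0]<p\le p_0$, then
\[
\E u(X)\ge-\frac{C_0\,p}{\sqrt{\log(1/p)}} .
\]
\end{prp}

\begin{prf}
Replacing $u$ by $\max(u,-j)$ and letting $j\to\infty$, we may assume that $u$ is continuous and bounded below.
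The restriction of $u+\eps$ to a complex line belongs to $\Lel_1$.
By Proposition~\ref{prp_loc}, it thus suffices to treat $m=1$ with $X$ distributed according to a needle $\gamma$.
The case of a point mass is trivial.

\emph{Step 1: normalization.}
Put $R:=\log(1/p)$.
After an affine change of variable, $\gamma$ has a density $\rho$ proportional to $e^{-\theta t}$ on $[0,\ell]$, with $\theta\ge0$.
Depending on whether $\theta\ell\ge R/2$, we can rescale so that one of the following holds:
\begin{enumerate}
\item[a)] $\theta=1$ and $\ell\ge R/2$, in which case $e^{-t}\le\rho(t)\le2e^{-t}$;
\item[b)] $\theta<1$ and $\ell=R/2$, in which case $\rho\ge2e^{-R/2}/R$.
\end{enumerate}
Let $K\ge2$ be a constant to be fixed at the end.
The constants $C$ below do not depend on $K$.
Put $b_k:=\min(\ell,R-k)$.
If $R$ is large enough in terms of $K$, then in both cases
\begin{equation}\label{eqn_dens}
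b_k\ge R/2\quad\text{and}\quad\rho\ge pe^k\text{ on }[0,b_k],\qquad k\in\{2,K\}.
\end{equation}

\emph{Step 2: an upper bound in the plane.}
Let $a:=\int u^+\diff\gamma$.
By \eqref{eqn_dens}, $\int_0^{b_K}u^+\diff t\le ae^{-K}/p$.
Apply \eqref{eqn_green} and \eqref{eqn_harm} to the intervals $I=[\tau,\tau+b_K-1]$ and average over $\tau\in[0,1]$.
The endpoint singularities in \eqref{eqn_harm} have bounded averages.
So, whenever $\dist(z,[0,b_K])\ge1$,
\[
u(z)\le C\sqrt{\frac{1+\dist(z,[0,b_K])}{R}}+\frac{Cae^{-K}}p .
\]
By the maximum principle, this holds for all $z$ after increasing $C$.
Since $0\le b_2-b_K\le K$, we obtain
\begin{equation}\label{eqn_upper}
u(z)\le CM\sqrt{1+\dist(z,[0,b_2])}\quad\text{for all }z\in\Cx,\qquad M:=\frac{ae^{-K}}p+\sqrt{\frac KR}.
\end{equation}

\emph{Step 3: the negative part.}
By \eqref{eqn_dens}, the set $[0,b_2]\cap\{u<0\}$ has Lebesgue measure at most $e^{-2}<1/4$.
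Split $[0,b_2]$ into intervals $J$ of length between $1$ and $2$.
Each $J$ contains a point where $u\ge0$.
By \eqref{eqn_upper}, Proposition~\ref{prp_local}\,ii) applies at that point with $r=2$ and $H=CM$.
As $\rho$ varies by a factor of at most $e^2$ on $J$,
\[
\int_Ju^-\diff\gamma\le CM\,\gamma(J\cap\{u<0\}).
\]
These intervals therefore contribute at most $CMp$ in total.

If $\ell>b_2$, we are in case a) and $b_2=R-2$.
Fix $x\in[b_2-1,b_2]$ with $u(x)\ge0$.
For $j\ge1$, use Proposition~\ref{prp_local}\,i) with $r=j+1$ and $H=CM\sqrt j$.
It bounds the integral of $|u|$ over $[b_2+j-1,b_2+j]$ by $CMj^{3/2}$.
On that interval $\rho\le Cpe^{-j}$.
Summing over $j$ gives a further contribution of at most $CMp$.

\emph{Step 4: absorption.}
We have found an absolute constant $C_1$ such that
\[
\int u^-\diff\gamma\le C_1Mp=C_1e^{-K}a+C_1p\sqrt{K/R}.
\]
Fix $K$ with $C_1e^{-K}\le1$, and then $p_0$ so small that $R$ is as large as required.
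It follows that $\int u\diff\gamma=a-\int u^-\diff\gamma\ge-C_1\sqrt K\,p/\sqrt R$.
\end{prf}

We turn to the examples.
The idea is to build a system in which every coordinate decays in the long run, while the product of the coordinates almost never decreases in a single step.

\begin{prp}\label{prp_real}
Let $\delta>0$, and let $P$ be a real polynomial of degree $n\ge1$ with $\E\log|P(W)|\le-n\delta$.
There are commuting normal matrices $F_0,F_1\in\R^{n\times n}$ such that \eqref{eqn_lin} with $A=F_0+WF_1$ has
\[
\lambda=-\delta,\qquad p_*\le\PP\big[|P(W)|<1\big].
\]
The bound on $p_*$ remains true after any bounded enlargement of the goal.
\end{prp}

\begin{prf}
Let $z_1,\dots,z_k$ list, with multiplicity, the real roots of $P$ and one root from each conjugate pair.
Put $n_j=1$ for a real root and $n_j=2$ otherwise.
Write $s\in\R^n$ as $(s^{(1)},\dots,s^{(k)})$, where $s^{(j)}$ is real if $n_j=1$ and complex if $n_j=2$.
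Let $F_0+wF_1$ multiply the $j$th coordinate by
\[
a_j(w):=(w-z_j)\exp\big(-\delta-\E\log|W-z_j|\big).
\]
These matrices are normal and commute.
Since $\E\log|a_j(W)|=-\delta$ for every $j$, the law of large numbers gives $\lambda=-\delta$.
For real $w$,
\[
\prod_j|a_j(w)|^{n_j}=|P(w)|\exp\big(-n\delta-\E\log|P(W)|\big)\ge|P(w)| .
\]
So the set $\Trap_r:=\{s:\prod_j|s^{(j)}|^{n_j}\ge r^n\}$, $r>0$, can be left only when $|P(W)|<1$.
On this set $|s|\ge r$.
As $r$ is arbitrary, Proposition~\ref{prp_trap} proves both assertions about $p_*$.
\end{prf}

\begin{prp}\label{prp_poly}
For every sufficiently small $\delta>0$, there is a real polynomial $P$ of some degree $n\ge1$ with
\[
\E\log|P(W)|\le-n\delta,\qquad\PP\big[|P(W)|<1\big]\le C\delta\sqrt{\log(1/\delta)} .
\]
\end{prp}

\begin{prf}
Define $R>0$ by $\varphi(R)/R^2=2000\,\delta$.
For small $\delta$ this number is large, and $R\le\sqrt{2\log(1/\delta)}$. Hence
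\[
\PP[W>R]\le\varphi(R)/R=2000\,\delta R\le C\delta\sqrt{\log(1/\delta)} .
\]
For the second inequality it therefore suffices to have $P\ge1$ on $(-\infty,R]$.

\emph{Step 1: a potential that is flat on an interval.}
Let $\alpha:=5/R^2\le1/4$.
The function $G(z):=z^{-1}\sqrt{(z-\alpha)/(z-1)}$, with the principal root, is asymptotic to $1/z$ at infinity.
Its residue at $0$ and its jump across $[\alpha,1]$ show that $G(z)=\int(z-x)^{-1}\diff\mu(x)$.
Here $\mu$ is the probability measure with an atom of mass $\sqrt\alpha$ at $0$ and with density
\[
\frac1{\pi x}\sqrt{\frac{x-\alpha}{1-x}},\qquad\alpha<x<1 .
\]
The potential $U(z):=\int\log|z-x|\diff\mu(x)+\text{const}$ belongs to $\Lel_1$, and $U'=\operatorname{Re}G$ on $\R\setminus\{0,\alpha,1\}$.
This derivative vanishes on $(\alpha,1)$ and is positive on $(1,\infty)$.
Choose the constant so that $U=0$ on $[\alpha,1]$. Then $U\ge0$ on $[\alpha,\infty)$.
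On $(0,\alpha)$ we have $U'(x)\ge\sqrt{\alpha-x}/\alpha$.
Together with \eqref{eqn_green}, this gives
\begin{equation}\label{eqn_U}
U(x)\le-\frac{2(\alpha-x)^{3/2}}{3\alpha}\ \text{ on }(0,\alpha),\qquad
U(x)\le2\sqrt{\tfrac43\dist(x,[\alpha,1])}\ \text{ on }\R .
\end{equation}

\emph{Step 2: placing the atom in the Gaussian tail.}
Put $u(w):=U\big(\alpha+(R-w)/(4R)\big)$.
Then $u\ge0$ on $(-\infty,R]$ and $u=0$ on $[-2R,R]$.
By \eqref{eqn_U}, $u(w)\le|w|$ for $w\le-2R$, and
\[
u(R+y/R)\le-\frac{y^{3/2}}{60R}\ \text{ for }0<y<20,\qquad u(R+y/R)\le\frac yR\ \text{ for }y\ge20 .
\]
Since $\varphi(R+y/R)=\varphi(R)e^{-y-y^2/(2R^2)}$,
\[
\E u(W)\le\frac{\varphi(R)}{R^2}\Big(-\frac{e^{-3/2}}{60}\int_0^1y^{3/2}\diff y+\int_{20}^\infty ye^{-y}\diff y\Big)+\varphi(2R).
\]
The bracket equals $-e^{-3/2}/150+21e^{-20}<-0.0014$.
So for large $R$ we get $\E u(W)\le-10^{-3}\varphi(R)/R^2=-2\delta$.

\emph{Step 3: discretization.}
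We have $u(w)=b+\int\log|w-x|\diff\mu'(x)$ for a constant $b$ and a compactly supported probability measure $\mu'$ on $\R$.
For real $w$, the functions $u_\eps(w):=b+\int\log|w-x-i\eps|\diff\mu'(x)$ decrease to $u(w)$ as $\eps\downarrow0$.
Fix $\eps>0$ with $\E u_\eps(W)\le-3\delta/2$.
The integrand is $1/\eps$-Lipschitz in $x$, uniformly in $w$.
Replacing $\mu'$ by the uniform distribution on sufficiently many of its equally spaced quantiles $x_1,\dots,x_k$ thus changes $u_\eps$ by at most $\delta/4$ on all of $\R$.
Let $n:=2k$ and
\[
P(w):=e^{n(b+\delta/4)}\prod_{j=1}^k\big((w-x_j)^2+\eps^2\big).
\]
Then $u\le\frac1n\log P\le u_\eps+\delta/2$ on $\R$.
Hence $P\ge1$ on $(-\infty,R]$ and $\E\log P(W)\le-n\delta$.
\end{prf}

We can now prove the main result.

\begin{thm}[Decay probability and stability margin]\label{thm_margin}
There are absolute constants $c,C>0$ such that the following holds for all $0<\delta\le1/2$.
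\begin{enumerate}
\item[i)] Let $A$ be a log-concave random matrix of any size, with $\lambda\le-\delta$. Then \eqref{eqn_lin} has a Lipschitz Lyapunov function $L$, homogeneous of degree one and smooth off the origin, with
\[
\PP\big[L(As)\le e^{-\delta/3}L(s)\big]\ge c\,\delta\sqrt{\log(1/\delta)}\qquad\text{for all }s .
\]
\item[ii)] In some dimension depending on $\delta$, there are commuting normal matrices $F_0,F_1$ such that $A=F_0+WF_1$ has $\lambda=-\delta$ and $p_*\le C\delta\sqrt{\log(1/\delta)}$. This bound remains true after any bounded enlargement of the goal.
\end{enumerate}
\end{thm}

\begin{prf}
For small $\delta$, part ii) follows from Propositions~\ref{prp_real} and~\ref{prp_poly}.
For the remaining $\delta$, take $A=e^{-\delta}$ and increase $C$.

For i), we use the usual averaging over a finite horizon, after a complex perturbation of the system.
Choose $T$ with $\E\log\|A_T\cdots A_1\|<-2\delta T/3$.
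Let $\Gamma$ be independent of $A$, with i.i.d.\ standard complex Gaussian entries.
Let $B_t$ be independent copies of $B:=A+\eps\Gamma$.
By the reverse Fatou lemma, we can fix $\eps>0$ so small that $\E\log\|B_T\cdots B_1\|<-2\delta T/3$.
For $y\in\Cx^n$, define
\[
f_t(y):=\E\log|B_t\cdots B_1y|,\qquad V(y):=\frac1T\sum_{t=0}^{T-1}f_t(y),
\]
where $f_0(y)=\log|y|$.
Then $f_{t+1}(y)=\E f_t(By)$, and $f_t(\zeta y)=f_t(y)+\log|\zeta|$ for $\zeta\in\Cx$.

Each $f_t$ is finite and smooth off the origin.
Indeed, suppose this holds for $f_t$, so that $f_t=\log|\cdot|+O(1)$.
Let $Z$ be a standard complex Gaussian vector.
The convolution $h(x):=\E f_t(x+\eps Z)$ is smooth, and it and each of its derivatives are $O(1+|x|)$.
Since $\Gamma y$ has the law of $|y|Z$,
\[
f_{t+1}(y)=\log|y|+\E h(Ay/|y|).
\]
This is smooth off the origin because $A$ has all moments.

Consequently $V=\log|\cdot|+O(1)$ and $e^V$ is continuous.
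As an average of plurisubharmonic functions, $V$ is plurisubharmonic.
The law of $\Gamma$ is invariant under multiplication by complex numbers of modulus one.
So the sub-mean inequality gives, for $s\ne0$,
\[
\E V(As)\le\E V(Bs)=V(s)+\frac{f_T(s)-f_0(s)}T\le V(s)-\frac{2\delta}3 .
\]

Fix $s\in\R^n\setminus\{0\}$.
The function $u(M):=V(Ms)-V(s)+\delta/3$ of a complex matrix $M$ belongs to $\Lel_{n^2}$, and $\E u(A)\le-\delta/3$.
Let $p:=c\,\delta\sqrt{\log(1/\delta)}$, where $c\le p_0$ and $\sqrt2\,C_0c<1/3$.
Then $p\le\min(p_0,\sqrt\delta)$, and hence $C_0p/\sqrt{\log(1/p)}<\delta/3$.
Proposition~\ref{prp_key} now forces $\PP[u(A)<0]\ge p$.

Take $L:=e^V$ on $\R^n$.
It is homogeneous of degree one, and positive and smooth off the origin.
It is therefore Lipschitz and satisfies Definition~\ref{dfn_lf} with linear $\kappa_{\rm low},\kappa_{\rm up},\nu$.
\end{prf}

\begin{rem}
Some assumption on the noise is needed in part i).
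If $A=2$ with probability $1-q$ and $A=0$ otherwise, then $\lambda=-\infty$, while $[1,\infty)$ is a $q$-trap.
\end{rem}

\begin{rem}
Let $X$ have a log-concave density on $\R^m$, let $P$ be a polynomial of degree $n\ge1$, and let $0<\delta\le1/2$.
Proposition~\ref{prp_key}, applied to $\frac1n\log|P|$ plus a constant, gives
\[
\PP\big[\log|P(X)|<\E\log|P(X)|+n\delta\big]\ge c\,\delta\sqrt{\log(1/\delta)} .
\]
By Proposition~\ref{prp_poly}, this is the best order that holds uniformly in the degree.
The estimate of \cite[\S3]{NSV} gives $(1-p)\delta\le p\log(C/p)$ for this probability $p$, which is the order $\delta/\log(1/\delta)$ mentioned in the introduction.
\end{rem}

The dimension in Theorem~\ref{thm_margin}\,ii) grows as $\delta\to0$.
To study its role, we need a version of Proposition~\ref{prp_key} with finitely many logarithms and no margin.

\begin{prp}\label{prp_finite}
Let $X$ be log-concave in $\R^m$, and let $u=b+\sum_{j=1}^km_j\log q_j$ with $k\ge1$, $b\in\R$, $m_j\ge0$ and everywhere positive polynomials $q_j$ of degree at most two.
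If $\E u(X)<0$, then $\PP[u(X)<0]\ge e^{-Ck}$.
\end{prp}

\begin{prf}
By Proposition~\ref{prp_loc}, it suffices to treat a needle $\gamma$, and we may assume that $u$ is not constant on it.
We show that
\begin{equation}\label{eqn_rh}
\int u^2\diff\gamma\le C^k\Big(\int|u|\diff\gamma\Big)^2 .
\end{equation}
Since $\int u\diff\gamma<0$ implies $\int u^-\diff\gamma\ge\frac12\int|u|\diff\gamma$, the claim then follows from the Cauchy--Schwarz inequality.

Let the density $\rho$ be proportional to $e^{-\theta t}$ on $[0,\ell]$, with $\theta\ge0$.
Rescale so that either $\theta=k$ and $\ell\ge1$, or $\theta<k$ and $\ell=1$.
In both cases $\rho\ge e^{-k}$ on $[0,1]$, and $\rho(t)\le e^{2k-kt}$.
On the line, $u(t)=b'+\sum_{j=1}^Nm_j'\log|t-z_j|$ with $2\le N\le2k$ and $m_j'\ge0$.
The $z_j$ are nonreal and come in conjugate pairs with equal weights.
Thus $u'$ is the rational function
\[
r(z):=\sum_j\frac{m_j'}{z-z_j}=\frac{Q(z)}{P(z)},\qquad P(z):=\prod_j\frac{z-z_j}{\max(1,|z_j|)},
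\]
where $P,Q$ are real and $\deg Q<N$.

Put $a:=\int_0^1|u|\diff t$ and $\|Q\|:=\max_{[0,1]}|Q|$.
Markov's inequality for derivatives of polynomials shows that $|Q|\ge\|Q\|/2$ on a subinterval of $[0,1]$ of length $1/(4N^2)$.
Also $|P|\le2^N$ on $[0,1]$.
Integrating by parts and using Markov's inequality again, we get
\[
cN^{-4}\|Q\|^2\le\int_0^1Q^2\,t(1-t)\diff t=-\int_0^1u\cdot\big(PQ\,t(1-t)\big)'\diff t\le CN^22^N\|Q\|\,a .
\]
So $\|Q\|\le C^ka$.

Let $x\ge1$.
Bernstein's bound $|Q|\le\|Q\|\exp(Ng_{[0,1]})$ gives $|Q(z)|\le(Cx)^{2k}a$ for $|z|\le3x$.
The average of $\log\big(|\sigma-y|/\max(1,y)\big)$ over $\sigma\in[2x,3x]$ is at least $-C$, uniformly in $y\ge0$.
Taking $y=|z_j|$ and summing, we find a circle $|z|=\sigma\in[2x,3x]$ on which $|P|\ge C^{-k}$.
On this circle $|r|\le D:=(Cx)^{2k}a$.

By the residue theorem, the weights $m_j'$ of the poles inside the circle sum to at most $3xD$.
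The terms of $r$ with poles outside it sum to $\frac1{2\pi i}\oint r(z)(z-t)^{-1}\diff z$, which has modulus at most $3D$ for $t\in[0,x]$.
Hence, for some constant $b''$,
\[
u(t)=b''+\sum_{|z_j|<\sigma}m_j'\log\frac{|t-z_j|}x+O(xD),\qquad0\le t\le x .
\]
The weights are nonnegative, so $\|u-b''\|_{L^2[0,x]}\le Cx^{3/2}D$.
Integration over $[0,1]$ then gives $|b''|\le a+Cx^{3/2}D$.
Therefore $\int_0^xu^2\diff t\le(Cx)^{8k}a^2$, and
\[
\int u^2\diff\gamma\le\sum_{x=1}^\infty e^{3k-kx}(Cx)^{8k}a^2\le C^ka^2 .
\]
Since $a\le e^k\int|u|\diff\gamma$, this proves \eqref{eqn_rh}.
\end{prf}

\begin{thm}[Decay probability and dimension]\label{thm_dim}
Consider \eqref{eqn_lin} in dimension $n$.
\begin{enumerate}
\item[i)] If $A$ is log-concave, takes values in a commuting family of normal matrices, and has $\lambda<0$, then $p_*\ge e^{-Cn}$.
\item[ii)] There are commuting normal matrices $F_0,F_1$ such that $A=F_0+WF_1$ has $\lambda<0$ and $p_*\le e^{-(1-o(1))n}$ as $n\to\infty$.
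\end{enumerate}
\end{thm}

\begin{prf}
i) In a suitable orthonormal basis, $A$ multiplies $k\le n$ real or complex coordinates $s^{(j)}$ by scalars $a_j$, which are linear functions of $A$ \cite[\S2.5]{HJ}.
Clearly $\E\log|a_j|\le\lambda<0$.
Choose $\eps,\delta>0$ so that every $\xi_j:=\frac12\log(|a_j|^2+\eps)$ has $\E\xi_j<-\delta$.
Let $p:=e^{-Ck}$ be the bound of Proposition~\ref{prp_finite}.
Choose $K\ge1$ with $\PP[\max_j|\xi_j|>K]\le p/2$, and then $\vartheta>0$ with $\vartheta K\le1$ and $\vartheta K^2\le\delta/2$.

Put $L(s):=\sum_j|s^{(j)}|^\vartheta$, so that $|s|^\vartheta\le L(s)\le k|s|^\vartheta$.
For $s\ne0$, let $m_j:=|s^{(j)}|^\vartheta/L(s)$.
By Proposition~\ref{prp_finite}, the inequalities $\sum_jm_j\xi_j<-\delta$ and $\max_j|\xi_j|\le K$ hold together with probability at least $p/2$.
On this event,
\[
\frac{L(As)}{L(s)}\le\sum_jm_je^{\vartheta\xi_j}\le1-\vartheta\delta+\vartheta^2K^2\le1-\frac{\vartheta\delta}2 .
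\]
Hence $p_*\ge p/2$.

ii) First let $n=2k-1$.
Let $H_k$ be the Hermite polynomial of degree $k$ for the weight $\varphi$.
Its largest zero satisfies $h_k=(2+o(1))\sqrt k$ \cite[\S6.32]{Sz}.
The polynomial $\psi(w):=H_k(w)/(w-h_k)$ has degree $k-1$, so it is orthogonal to $H_k$.
That is, $\E[(W-h_k)\psi(W)^2]=0$.
For any $r<h_k$, the polynomial $f(w):=(r-w)\psi(w)^2$ therefore has degree $n$ and negative mean.
Put $P:=1+\eps f$.
Since $\log|y|\le(y^2-1)/2$,
\[
\E\log|P(W)|\le\eps\,\E f(W)+\tfrac12\eps^2\,\E f(W)^2<0
\]
for small $\eps>0$.
On the other hand, $P\ge1$ on $(-\infty,r]$.
Proposition~\ref{prp_real} gives a system with $\lambda<0$ and $p_*\le\PP[W>r]$.
For $r=h_k-1/k$ and $k\ge2$, this is at most $e^{-r^2/2}=e^{-(1-o(1))n}$.

For even $n$, append a coordinate that is halved at every step, and leave it unconstrained in the traps.
\end{prf}

\begin{exm}
Since $h_2=1$, letting $r$ approach $h_k$ gives a system in dimension $3$ with $p_*<0.16$.
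Since $h_{10}>4.85$, it gives a system in dimension $19$ with $p_*<10^{-6}$.
Both systems converge to the origin exponentially fast with probability one.
\end{exm}

\subsection{Corresponding result for general chains}

We now drop linearity and prescribe a certificate instead.
Fix $\eta\in(0,1)$ and $\beta\in\KL$ with $\beta(v,0)\ge v$ for all $v$.
Consider chains that satisfy
\begin{equation}\label{eqn_cert}
\PP_s\big[d(S_t)\le\beta(d(s),t)\text{ for all }t\ge0\big]\ge1-\eta\qquad\text{for all }s .
\end{equation}
The proof of \cite[Theorem~1]{OY} starts by reducing to a bound of this form.
Define
\[
N(v):=\min\{t\in\{1,2,\dots\}:\beta(v,t)<v\},\qquad N:=\sup_{v>0}N(v).
\]

\begin{thm}[Decay probability and certificate]\label{thm_general}
The infimum of $p_*$ over all chains satisfying \eqref{eqn_cert} equals $1-\eta^{1/N}$, read as $0$ when $N=\infty$.
If $N<\infty$, every such chain has a Borel Lyapunov function with decay probability $1-\eta^{1/N}$.
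\end{thm}

\begin{prf}
For the upper bound, fix $v>0$ and take $\Goal=\{0\}\subset\R$.
From $v$, let the chain stay put with probability $\eta^{1/N(v)}$ and jump to $0$ otherwise.
From all other states, let it jump to $0$.
The bound in \eqref{eqn_cert} fails only if the chain is still at $v$ at time $N(v)$, which has probability at most $\eta$.
The trap $\{v\}$ gives $p_*\le1-\eta^{1/N(v)}$. Now take the infimum over $v$.

For the lower bound, let $N<\infty$ and $p:=1-\eta^{1/N}$.
The function $\Delta(v):=v-\beta(v,N)$ is continuous and positive for $v>0$.
Choose $\kappa\in\Kinf$ with a continuous increasing derivative so large that $\Delta(v)\kappa'(v/2)\to\infty$ as $v\to\infty$.
Then $\kappa(v)-\kappa(\beta(v,N))\ge\frac12\Delta(v)\kappa'(v/2)$.
The left side is thus continuous, positive for $v>0$ and tends to infinity, so it dominates a $\Kinf$ function.
As $\beta(\cdot,0)\in\Kinf$, there is $\nu\in\Kinf$ with
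\begin{equation}\label{eqn_budget}
N\nu(\beta(v,0))+\kappa(\beta(v,N))\le\kappa(v),\qquad v\ge0 .
\end{equation}

For a finite Borel function $f\ge0$, define
\[
\mathcal Tf(s):=\nu(d(s))+\min\{b:\PP_s[f(S_1)\le b]\ge p\}.
\]
This is again a finite Borel function, and $\mathcal T$ is monotone.
Let $U:=\kappa(d)$ and $Y_t:=\sum_{j<t}\nu(d(S_j))+U(S_t)$.
We claim that
\begin{equation}\label{eqn_ind}
b<\mathcal T^tU(s)\quad\Longrightarrow\quad\PP_s[Y_t>b]>(1-p)^t,\qquad t\ge1 .
\end{equation}
Indeed, by the definition of $\mathcal T$, the event $\mathcal T^{t-1}U(S_1)>b-\nu(d(s))$ has probability greater than $1-p$.
For $t=1$ this is the claim.
For $t>1$, apply the Markov property and the induction hypothesis on that event.

On the event in \eqref{eqn_cert}, inequality \eqref{eqn_budget} gives $Y_N\le U(s)$.
Hence $\PP_s[Y_N>U(s)]\le\eta=(1-p)^N$, and \eqref{eqn_ind} yields $\mathcal T^NU\le U$.
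Set
\[
L:=\min_{0\le t<N}\mathcal T^tU .
\]
Then $\min(\kappa(d),\nu(d))\le L\le\kappa(d)$.
By monotonicity, $\mathcal TL\le\min_{1\le t\le N}\mathcal T^tU\le L$.
This says that $\PP_s[L(S_1)\le L(s)-\nu(d(s))]\ge p$ for all $s$.
\end{prf}

\begin{rem}
For $\beta(v,t)=Kve^{-\theta t}$ with $K\ge1$ and $\theta>0$, we have $N=\lfloor\theta^{-1}\log K\rfloor+1$.
In general, \eqref{eqn_cert} guarantees decay probabilities arbitrarily close to $1-\eta$ only when $N=1$.
In that case the distance $d$ is already a Lyapunov function.
\end{rem}

\section{Conclusion}

A high probability of stabilization does not by itself give a Lyapunov function with any fixed decay probability, even for linear systems with one Gaussian noise.
For log-concave linear systems of unrestricted dimension with a small margin $\delta$, the best guarantee has order $\delta\sqrt{\log(1/\delta)}$.
For general chains with a prescribed certificate, it is exactly $1-\eta^{1/N}$.
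The lower bound $e^{-Cn}$, which needs no margin, was proved only for commuting normal log-concave matrices.
We do not know whether it extends to all log-concave systems in dimension $n$ with a negative exponent.

\end{document}
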